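# A simple rounding algorithm for single-source unsplittable flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

*In single-source unsplittable flow, several commodities leave a common source and each must reach its sink along one path. Kolliopoulos and Stein gave a $(3.23+o(1))$-approximation for relative congestion on directed and undirected graphs, in the setting where no demand exceeds any capacity and congestion below 1 is counted as 1. We give a short, self-contained proof of their theorem, with the constant 2 and no loss in running time.*

*The constant 2 is due to Dinitz, Garg and Goemans; our contribution is the proof. The algorithm repeats two operations on a fractional flow. It moves part of a commodity back over one edge, or it cancels a cycle. Among the commodities moved over an edge, all but the last fit within its fractional flow, and this yields the bound.*

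## 1 Introduction

An instance of *single-source unsplittable flow* consists of a graph $G$ with edge capacities $c_e$, a source $s$, and sinks $t_1,\dots,t_k$ with demands $\rho_1,\dots,\rho_k$. The whole demand $\rho_i$ has to travel on one $s$-$t_i$ path. The *relative congestion* of a choice of paths is the largest ratio of load to capacity on an edge. Throughout the introduction, the largest demand $\rho_{\max}$ is at most every capacity, and congestion below 1 is counted as 1.

Kleinberg [5] found the first constant-factor approximations for this objective. Kolliopoulos and Stein obtained the ratios $4+\varepsilon$ and $3.23+o(1)$ [6, Theorems 3.1 and 3.2]. Three later lines of proof are relevant here.

**Scaling.** The ratio 3 is obtained in [7] and by Skutella [10]. These proofs work through a geometric sequence of demand scales. They apply flow integrality and flow decomposition at each scale and then sum the errors.

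**Moving sinks.** Dinitz, Garg and Goemans [4] round any fractional flow in polynomial time so that each edge gains less than $\rho_{\max}$. This gives the ratio 2. Their algorithm has a preliminary phase, singular and non-singular edges, regular and irregular sinks, and a priority rule for moves. Its correctness rests on an inductive invariant about the location of irregular sinks (see also the account in [3, Section 2]).

**Rerouting.** Morell and Skutella [9] give a one-page proof that a routing with additive error $\rho_{\max}$ exists. To our knowledge no polynomial bound is known for its rerouting process, so it does not by itself give an approximation algorithm.

**Our results.** We prove the rounding theorem of [4], and with it the congestion theorem of [6], by an argument with three features.

- It treats all demands alike. There are no scales, no rounded demands, and no appeal to flow integrality or flow decomposition.
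- It maintains no invariant beyond flow conservation. Its two operations may be applied in any order in which they are available.
- It is algorithmic. On a graph with $n$ vertices and $m$ edges, the rounding takes $O(n(m+k))$ time.

The simplification comes from letting a commodity sit at several vertices at once. If an edge carries too little flow to move a whole commodity, the commodity takes all that is left, and the edge is replaced by a private link. Only links ever gain flow. Thus there is no need to track which edges of $G$ may safely be increased, which is the purpose of the classifications in [4].

**Origins of the ideas.** Moving sinks toward the source and cancelling alternating cycles come from [4], the closest earlier work. Cycles that increase flow only on arcs entering sinks are the *sawtooth cycles* used for confluent flows by Chen et al. [2], whose node aggregation also resembles one case of our retreat operation. The alternative between a cycle and a node of degree one underlies the rounding of Lenstra, Shmoys and Tardos [8]. Debgupta, Morell and Skutella [3] split a sink so as to exhaust an edge, in order to extend the algorithm of [4] to several sources.

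**Lower bounds.** For an acyclic fractional flow, changing one sign in the algorithm gives a routing in which no edge loses more than $\rho_{\max}$. This reproves a second theorem of [9]. We do not consider the other problems studied in [6], such as costs, rounds and routable demand.

## 2 Preliminaries

The graph $G=(V,E)$ is directed or undirected, with $n=|V|$ and $m=|E|$. We discard the vertices that cannot be reached from $s$ and assume that no sink is among them; thus $m\ge n-1$. Demands are positive. Sinks differ from $s$ but may coincide with one another.

A *routing* $g$ consists of an $s$-$t_i$ path $P_i$ for every $i$. Its *load* on an edge $e$ is $g_e=\sum_{i:\,e\in P_i}\rho_i$. A *fractional flow* $f$ assigns nonnegative values to the edges so that, at every $v\ne s$, inflow minus outflow equals the total demand located at $v$.

In an undirected graph, a fractional flow also specifies a direction for each edge. Our paths follow these directions, so only the directed case needs discussion.

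The congestion results refer to the two conditions of [6].

**C1.** Some fractional flow satisfies $f_e\le c_e$ on all edges.

**C2.** $\rho_{\max}\le c_e$ on all edges.

The rounding theorems need neither condition. Running times count arithmetic operations, and the rounding uses only additions, subtractions and comparisons. We write $T_1(n,m)$ for the time of a maximum flow computation.

A flow is *acyclic* if its positive edges contain no directed cycle. Any flow can be made acyclic in $O(nm)$ time, without increasing it on any edge, by the following standard procedure. Follow positive edges until a vertex repeats or there is no way forward. In the first case, subtract from the resulting cycle its smallest flow value. In the second, the last vertex lies on no cycle and is ignored from then on. At most $m+n$ such walks are needed, each of at most $n$ steps.

## 3 The rounding algorithm for minimum congestion

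We first describe the working network and its two operations, with one lemma for each. We then state the algorithm and bound its running time and its loads.

The network $H$ has the vertices $V$ and one new node $z_i$ for each commodity. Its *arcs* are of two kinds.

- An *edge* is an edge of $G$.
- A *link* is an arc $(u,z_i)$ with $u\in V$, labelled by a $u$-$t_i$ path in $G$. Parallel links are allowed.

Every arc $a$ carries a flow $h_a>0$ and is deleted when its flow reaches zero. Given an acyclic fractional flow $f$, we start with its positive edges, with $h_e=f_e$. For each $i$ we add a link $(t_i,z_i)$ with flow $\rho_i$, labelled by the empty path. We maintain:

$$h \text{ is conserved at every vertex of } V\setminus\{s\}, \text{ and each } z_i \text{ receives exactly } \rho_i. \tag{$*$}$$

No edge is ever added and no arc leaves any $z_i$, so $H$ stays acyclic. By $(*)$, every vertex $u\ne s$ with an outgoing arc has an entering edge.

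Call a link $\ell=(u,z_i)$ with $u\neq s$ *ready* if it is the only arc entering $z_i$ or the only arc leaving $u$.

**Retreat.** Given a ready link $\ell=(u,z_i)$, choose any edge $e=(w,u)$ of $H$ and put
$$\delta=\min\{h_e,\rho_i\}.$$
Subtract $\delta$ from $h_e$ and from $h_\ell$. Add a link $(w,z_i)$ with flow $\delta$, labelled by $e$ followed by the label of $\ell$.

We say that $i$ *retreats over* $e$. The new label is a simple path because $f$ is acyclic.

**Lemma 3.1** *A retreat keeps the flow nonnegative and preserves $(*)$. If it does not delete $e$, then $\delta=\rho_i$, the link $\ell$ is deleted, and the new link is the only one entering $z_i$.*

**Proof.** If $\ell$ is the only arc entering $z_i$, then $h_\ell=\rho_i$. If it is the only arc leaving $u$, then $h_\ell\ge h_e$. Either way $h_\ell\ge\delta$. The operation moves $\delta$ units from the route $w\to u\to z_i$ to the new link, so $(*)$ is preserved. If $e$ survives, then $\delta<h_e$ and hence $\delta=\rho_i$. The new link then carries everything that $z_i$ receives. ∎

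A *sawtooth cycle* is a cycle of $H$, with arc directions ignored, together with a direction of traversal in which every backward arc is a link. Since $H$ is acyclic, such a cycle has both forward and backward arcs.

**Cancel.** Given a sawtooth cycle, let $\varepsilon$ be the smallest flow on a forward arc. Subtract $\varepsilon$ from every forward arc and add it to every backward arc.

This sends $\varepsilon$ units around a cycle, so it preserves $(*)$. It deletes at least one arc and increases the flow on no edge.

**Lemma 3.2** *If $H$ has an edge but no ready link, then it has a sawtooth cycle, and one can be found in $O(n)$ time.*

**Proof.** Following edges backward from any edge must end at $s$, so some edge leaves $s$. Start a walk along that edge, and stop as soon as a node repeats. In particular, the walk never traverses a link forward out of $s$. Having arrived at a new node by an arc $a$, continue as follows.

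- At a vertex $v$, go forward on an outgoing arc other than $a$. If $a$ enters $v$, such an arc exists by $(*)$. Otherwise $a$ is a link leaving $v$, and such an arc exists because $a$ is not ready.
- At a node $z_i$, go backward on a link other than $a$. It exists because $a$ is not ready.

The walk cannot get stuck and never uses the same arc twice in succession. So the part between the two visits to the repeated node is a cycle, and its backward arcs are links. At least every second node of the walk lies in $V$, so the walk has $O(n)$ steps. ∎

ALGORITHM ROUND$(G,s,(t_i,\rho_i)_{i\le k},f)$

**Step 1.** Make $f$ acyclic and build $H$.

**Step 2.** While $H$ has an edge: retreat if some link is ready, and otherwise cancel a sawtooth cycle.

**Step 3.** For each $i$, let $P_i$ be the label of any link entering $z_i$.

**Lemma 3.3** *Algorithm* ROUND *outputs a routing in $O(n(m+k))$ time.*

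**Proof.** By Lemma 3.1, a retreat adds one arc and deletes at least one. A cancellation deletes an arc and adds none. Hence there are at most $m+k$ cancellations, each taking $O(n)$ time.

At most $m$ retreats delete their edge. Any other retreat of $i$ leaves a single link entering $z_i$, and all later labels of $i$ extend the label of that link. Successive such retreats of $i$ therefore produce strictly longer paths, so there are fewer than $n$ of them.

Each retreat takes constant time. We store a label as its first edge and a pointer to the rest. We also keep a list of the nodes whose degree makes a link ready; inserting or deleting an arc affects this list only at the two ends of the arc.

When no edge remains, $(*)$ forces every link to start at $s$. Each $z_i$ has an entering link, so Step 3 returns an $s$-$t_i$ path for every $i$. ∎

We can now prove the rounding theorem of [4].

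**Theorem 3.1** *Given any fractional flow $f$ on a directed or undirected graph, Algorithm* ROUND *finds in $O(n(m+k))$ time a routing $g$ with $g_e<f_e+\rho_{\max}$ on every edge $e$.*

**Proof.** Fix $e$. The path $P_i$ can contain $e$ only if $i$ retreated over $e$. Let $i_1,\dots,i_r$ be the commodities of the successive retreats over $e$. If there are none, then $g_e=0$.

Otherwise, $e$ survived the first $r-1$ retreats. By Lemma 3.1, they subtracted $\rho_{i_1},\dots,\rho_{i_{r-1}}$ from $h_e$. The value $h_e$ started at no more than $f_e$, never increased, and was still positive before the last retreat. Therefore
$$g_e\le(\rho_{i_1}+\dots+\rho_{i_{r-1}})+\rho_{i_r}<f_e+\rho_{\max}.\qquad ∎$$

The main theorem follows.

**Theorem 3.2** *Let $G$ be directed or undirected, and assume C2.*

*(a) Under C1, a routing of relative congestion less than 2 can be found in $O(T_1(n,m)+n(m+k))$ time.*

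*(b) Without C1, one can find in polynomial time a routing of relative congestion less than $2\max\{1,\mathrm{OPT}\}$, where $\mathrm{OPT}$ is the least relative congestion of a routing.*

**Proof.** Let $\lambda$ be the least number that is at least 1 and admits a fractional flow $f$ with $f_e\le\lambda c_e$ on all edges. Every routing induces a fractional flow, so $\lambda\le\max\{1,\mathrm{OPT}\}$. Under C1 we have $\lambda=1$, and one maximum flow computation finds $f$. In general, a linear program finds $\lambda$ and $f$. Theorem 3.1 and C2 give
$$g_e<\lambda c_e+\rho_{\max}\le(\lambda+1)c_e\le 2\lambda c_e.\qquad ∎$$

In [6] the sinks form a subset of $V$, so $k\le n$ and the time in (a) is $O(T_1(n,m)+nm)$. Thus Theorem 3.2 implies Theorems 3.1 and 3.2 of [6], including their running time.

The same rounding gives a 2-approximation for *absolute* congestion, $\max_e g_e$. Choose $f$ to minimize $\max_e f_e$. Both this value and $\rho_{\max}$ are lower bounds on the optimum.

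As is known from [4], the constant in (a) cannot be lowered. Join $s$ to a vertex $v$ by $q$ parallel edges of capacity 1, and place at $v$ a total of $q+1$ demands, each of size $q/(q+1)$. Conditions C1 and C2 hold, yet every routing loads some edge with at least $2q/(q+1)$.

## 4 Rounding with lower bounds on the load

In this section we cancel cycles in the opposite direction and recover the lower bound of Morell and Skutella [9]. The corresponding reversal for the algorithm of [4] is due to Rohwedder and Svensson, as reported in [3, Section 3.3].

**Theorem 4.1** *Given an acyclic fractional flow $f$, one can find in $O(n(m+k))$ time a routing $g$ with $g_e\ge f_e-\rho_{\max}$ on every edge $e$.*

**Proof.** Run ROUND with one change. In a cancellation, let $\varepsilon$ be the smallest flow on a backward arc, subtract it from the backward arcs, and add it to the forward arcs. This still preserves $(*)$ and deletes an arc, so Lemmas 3.1–3.3 remain valid.

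Fix $e$ with $f_e>0$. Now only retreats decrease $h_e$, and $h_e$ ends at zero. So the retreats over $e$ subtract at least $f_e$ in total, and the last of them subtracts at most $\rho_{\max}$.

Consider any earlier retreat over $e$, by commodity $i$. By Lemma 3.1 it subtracts exactly $\rho_i$, and from then on every link entering $z_i$ has $e$ in its label. Hence $e\in P_i$. Since labels are simple paths, $i$ does not retreat over $e$ again. Summing over these retreats gives $g_e\ge f_e-\rho_{\max}$. ∎

Theorems 3.1 and 4.1 may produce different routings. This is unavoidable: Bérczi et al. [1] give acyclic instances in which no routing satisfies both bounds.
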